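# A short proof of the efficiency estimate for mirror descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the Beck–Teboulle estimate for the mirror descent algorithm, with a convex objective that attains its minimum, a strongly convex distance generating function that is differentiable at the iterates, and arbitrary positive stepsizes. The proof adds up the strong convexity inequality along a path that follows the iterates and ends at a minimizer. After a normalization, its only algebraic step is a shift of the summation index. It needs no potential function, three-point identity or conjugate function. For bounded subgradients, we deduce convergence under vanishing nonsummable stepsizes, and the $O(1/\sqrt k)$ estimate for a constant stepsize tuned to the number $k$ of iterations.

*Keywords:* Nonsmooth convex minimization; Mirror descent; Bregman distance; Cyclic monotonicity; Efficiency estimate

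## 1. Introduction

We study the convex problem

$$\text{(P)}\qquad f^*:=\min\{f(x): x\in X\},$$

in the following setting.

**Assumption A.**

(a) The set $X\subset\mathbb R^n$ is closed and convex.

(b) The function $f:X\to\mathbb R$ is convex, and Lipschitz with constant $L_f>0$ in a norm $\|\cdot\|$, whose dual norm is $\|\cdot\|_*$.

(c) Problem (P) has a solution $x^*$.

(d) A subgradient $f'(x)$ is available at each $x\in X$.

Mirror descent goes back to Nemirovski and Yudin [9], whose analysis uses a conjugate function. Beck and Teboulle [2] identified it as a subgradient method with projections in a Bregman distance $B_\psi$. Their main result [2, Theorem 4.1] bounds the error of the best of the first $k$ iterates $x^1,\dots,x^k$, for any positive stepsizes $t_s$. They use the three-point identity of Chen and Teboulle [4] to derive the one-step inequality

$$t_s\big(f(x^s)-f^*\big)\le B_\psi(x^*,x^s)-B_\psi(x^*,x^{s+1})+\frac{t_s^2\|f'(x^s)\|_*^2}{2\sigma},\tag{1.1}$$

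where $\sigma$ is the strong convexity parameter of $\psi$. They then sum it and discard the last distance.

The shortest proofs known to us are versions of this argument; see Bubeck [3, Section 4.2], Bansal and Gupta [1, Theorem 4.2], and Juditsky, Kwon and Moulines [6, Lemma 4.10]. Other proofs first set up a general framework, such as follow-the-regularized-leader [8] or perturbed Fenchel duality [5].

Here we bypass (1.1), and never measure the distance from $x^*$ to any iterate but the first. We expand $B_\psi(x^*,x^1)$ along the path

$$x^1\to x^2\to\cdots\to x^k\to x^*,$$

and the estimate follows in one chain of inequalities. Summing gradient inequalities along a path is Rockafellar's device from the theory of cyclic monotonicity [12, Theorem 24.8]. A chain ending at the comparison point also underlies the "be the leader" argument of Kalai and Vempala [7]. The elementary inequalities that we add up are those of [2]. What we contribute is the shorter derivation, which we have not seen elsewhere.

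Section 2 describes the algorithm. Section 3 gives the proof and compares it with the usual one. Section 4 treats the unit simplex, and Section 5 concludes.

## 2. The mirror descent algorithm and nonlinear projections

Let $\psi:X\to\mathbb R$ be differentiable, relative to $X$, at the points of a set $X^\circ\subset X$. The two cases considered in [2] are $X^\circ=X$ and $X^\circ=\operatorname{int}X$. Put

$$B_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle,\qquad x\in X,\ y\in X^\circ .$$

We assume that $\psi$ is strongly convex on $X$ with parameter $\sigma>0$. We use this in its usual first-order form:

$$\psi(x)-\psi(y)\ge\langle\nabla\psi(y),x-y\rangle+\frac\sigma2\|x-y\|^2,\qquad x\in X,\ y\in X^\circ.\tag{2.2}$$

**Mirror descent algorithm (MDA).** Given $x^1\in X^\circ$ and stepsizes $t_s>0$, set

$$x^{s+1}=\operatorname*{argmin}_{x\in X}\big\{t_s\langle f'(x^s),x\rangle+B_\psi(x,x^s)\big\}.\tag{2.3}$$

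This is the form called SANP in [2]. As in [2, Section 4], we assume that the sequence is well defined, meaning that the minimizers exist and lie in $X^\circ$.

The objective in (2.3) has a nonnegative derivative at $x^{s+1}$ in the direction of any point of $X$. That is,

$$\big\langle t_sf'(x^s)+\nabla\psi(x^{s+1})-\nabla\psi(x^s),\,x-x^{s+1}\big\rangle\ge0,\qquad x\in X.\tag{2.4}$$

We need no other facts about $\psi$ or the algorithm than (2.2) and (2.4).

## 3. Convergence analysis

**Theorem 3.1.** *Let Assumption A hold, let $\psi$ be as in Section 2, and let $\{x^s\}\subset X^\circ$ be generated by MDA.*

(a) *For every $k\ge1$,*

$$\min_{1\le s\le k}f(x^s)-f^*\le\frac{B_\psi(x^*,x^1)+(2\sigma)^{-1}\sum_{s=1}^kt_s^2\|f'(x^s)\|_*^2}{\sum_{s=1}^kt_s}.\tag{3.5}$$

(b) *If $\|f'(x^s)\|_*\le L_f$ for all $s$, $t_s\to0$ and $\sum_st_s=\infty$, then $\min_{1\le s\le k}f(x^s)\to f^*$.*

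**Proof.** (a) Translate so that $x^*=0$. Subtracting an affine function from $\psi$ changes neither $B_\psi$ nor the iterates, so we may also assume that $\psi(x^1)=0$ and $\nabla\psi(x^1)=0$. Then $B_\psi(x^*,x^1)=\psi(0)$.

The iterate $x^{k+1}$ does not occur in (3.5), so we *redefine* $x^{k+1}:=0$. For $s\le k$ write

$$p_s=\nabla\psi(x^s),\qquad g_s=t_sf'(x^s),\qquad r_s=\|x^{s+1}-x^s\|,$$

and put $p_{k+1}=0$. With all sums taken over $s=1,\dots,k$,

$$\begin{aligned}
\psi(0)&=\sum\big[\psi(x^{s+1})-\psi(x^s)\big]\\
&\ge\sum\big[\langle p_s,x^{s+1}-x^s\rangle+\tfrac\sigma2r_s^2\big]&&\text{by (2.2)}\\
&=\sum\big[\langle p_s-p_{s+1},x^{s+1}\rangle+\tfrac\sigma2r_s^2\big]&&\text{since }p_1=0=x^{k+1}\\
&\ge\sum\big[\langle g_s,x^{s+1}\rangle+\tfrac\sigma2r_s^2\big]&&\text{by (2.4) at }x=0\\
&\ge\sum\big[\langle g_s,x^s\rangle-\tfrac1{2\sigma}\|g_s\|_*^2\big]&&\text{since }\|g_s\|_*r_s\le\tfrac\sigma2r_s^2+\tfrac1{2\sigma}\|g_s\|_*^2 .
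\end{aligned}$$

In the fourth line, (2.4) is needed only for $s<k$, because both inner products vanish for $s=k$. Finally, $\langle g_s,x^s\rangle\ge t_s(f(x^s)-f^*)$ by the subgradient inequality. Dividing by $\sum t_s$ gives (3.5).

(b) Given $\varepsilon>0$, we have $t_s^2\le\varepsilon t_s$ for all but finitely many $s$. Since $\sum_s t_s=\infty$, the right-hand side of (3.5) has upper limit at most $\varepsilon L_f^2/(2\sigma)$. Let $\varepsilon\downarrow0$. □

Inequality (3.5) is [2, (4.22)]. It implies the statement [2, (4.15)], which is printed with the larger constant $2\sigma^{-1}$. The efficiency estimate [2, Theorem 4.2] follows by substitution.

**Theorem 3.2.** *In the setting of Theorem 3.1, fix $k\ge1$ and $\Gamma>0$ with $\Gamma\ge B_\psi(x^*,x^1)$. Suppose that $\|f'(x^s)\|_*\le L_f$ for $s\le k$, and take*

$$t_1=\dots=t_k=\frac{\sqrt{2\sigma\Gamma}}{L_f\sqrt k}.$$

*Then*

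$$\min_{1\le s\le k}f(x^s)-f^*\le L_f\sqrt{\frac{2\Gamma}{\sigma k}}.\tag{3.6}$$

**Proof.** The numerator in (3.5) is at most $2\Gamma$, and the denominator equals $\sqrt{2\sigma\Gamma k}/L_f$. □

One may take $\Gamma=B_\psi(x^*,x^1)$, unless this number is zero, in which case $x^1=x^*$ already.

**Remark 3.1.** We have made explicit two conventions that are implicit in [2]. Neither can be omitted.

(i) The bound $\|f'(x^s)\|_*\le L_f$ is used in [2, (4.25)]. It is automatic at interior points of $X$, but not on the boundary. Take $X=[-1,1]$, $f(x)=|x|$, $\psi(x)=x^2/2$, $x^1=1/2$ and $t_s=2/s$. If the subgradient $\pm s$ is chosen when $x^s=\pm1$, the iterates alternate between $-1$ and $1$ from $s=2$ on, and convergence fails.

(ii) The stepsize in Theorem 3.2 is constant over the $k$ iterations, as the proof in [2] prescribes. With $\sqrt s$ in place of $\sqrt k$ in $t_s$, estimate (3.6) can fail. In the Euclidean plane take $\psi=\frac12\|\cdot\|^2$, $x^1=(1,0)$, and a unit vector $a$ with first coordinate $0.72$. Let $b=(x^1-a)/\|x^1-a\|$ and $f(x)=\max\{0,\langle a,x\rangle,\langle b,x\rangle\}$. With $x^*=0$, $\Gamma=1/2$ and $L_f=1$, we get $t_1=1$ and $x^2=x^1-a$. Both $f(x^1)=0.72$ and $f(x^2)=\sqrt{0.56}$ exceed $1/\sqrt2$.

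The choice $x^{k+1}:=x^*$ is suggested by the worst case. The next example is a variant of the classical hard instance for subgradient methods [10, Section 3.2].

**Example 1.** Let $X=\mathbb R^k$ with the Euclidean norm, $\psi=\frac12\|\cdot\|_2^2$, $f=\|\cdot\|_\infty$, $x^1=(1,\dots,1)$ and $t_s=1$. Choose as $f'(x^s)$ the $s$-th coordinate vector, so that step $s$ sets the $s$-th coordinate to zero. Then $f(x^s)=1$ for $s\le k$, and $B_\psi(0,x^1)=k/2$. Thus (3.5) and (3.6), with $\Gamma=k/2$, are equalities. Here the true iterate $x^{k+1}$ is the minimizer.

**Remark 3.2** (Comparison with the usual proof). Both proofs use strong convexity, the subgradient inequality and Young's inequality $k$ times each. The remaining ingredients are as follows.

| Ingredient | Proofs through (1.1) | Proof above |
|---|---|---|
| Potential $B_\psi(x^*,x^s)$ and a one-step inequality for it | needed | not needed |
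| Three-point identity | $k$ times | replaced by the normalization and one index shift |
| Optimality condition (2.4) | $k$ times | $k-1$ times |
| Separate step $B_\psi(x^*,x^{k+1})\ge0$ | needed | not needed |

Summing the three-point identity along our path would also give the first and third lines of the chain. The normalization makes these lines evident, so that the identity need not be stated or verified. What we give up is the term $-B_\psi(x^*,x^{k+1})$ that (1.1) supplies. It plays no part in the theorem, but is useful for studying the iterates themselves.

**Remark 3.3.** The proof draws $3k-1$ inequalities from the hypotheses, against $3k+1$ in [2]. None is redundant, if the quantities in the proof are regarded as unknowns linked only by these inequalities and the normalization. To see this, start from Example 1, where all of them are equalities.

- If the $j$-th use of (2.2) is omitted, lower $\psi(x^{j+1}),\dots,\psi(x^{k+1})$ by $1$.
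- If the $j$-th use of (2.4) is omitted, where $j<k$, add $x^{j+1}$ to each of $p_{j+1},\dots,p_k$. Adjust the values of $\psi$ to keep equality in (2.2). This lowers $\psi(0)$ by $\|x^{j+1}\|_2^2>0$.
- If the $j$-th subgradient inequality is omitted, double $t_j$ and halve $f'(x^j)$.

In each case the other inequalities still hold, while (3.5) fails.

## 4. Application: minimization over the unit simplex

Since we did not require $X$ to have interior points, the results apply directly to $\Delta=\{x\ge0:\sum_jx_j=1\}$, with $n\ge2$. Take the $\ell_1$ norm and $\psi(x)=\sum_jx_j\ln x_j$, where $0\ln0=0$. Let $X^\circ$ consist of the points of $\Delta$ with positive coordinates. The estimate of [2, Theorem 5.1] then takes the following form.

**Theorem 4.1.** *Let Assumption A hold with $X=\Delta$, and suppose that $\|f'(x)\|_\infty\le L_f$ on $X^\circ$. Fix $k\ge1$, put $t=\sqrt{2\ln n}/(L_f\sqrt k)$ and $x^1=(1/n,\dots,1/n)$, and define*

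$$x_j^{s+1}=\frac{x_j^s\,e^{-tf_j'(x^s)}}{Z_s},\qquad Z_s=\sum_{i=1}^nx_i^s\,e^{-tf_i'(x^s)}.$$

*Then $\min_{1\le s\le k}f(x^s)-f^*\le L_f\sqrt{2(\ln n)/k}$.*

**Proof.** We verify (2.2) by the standard Hessian argument, as in [11]. Let $x\in\Delta$, $y\in X^\circ$ and $d=x-y$. For $0\le\lambda<1$, the Cauchy–Schwarz inequality gives

$$\frac{\mathrm d^2}{\mathrm d\lambda^2}\psi(y+\lambda d)=\sum_j\frac{d_j^2}{y_j+\lambda d_j}\ge\|d\|_1^2 .$$

Taylor's formula and the continuity of $\psi$ now yield (2.2) with $\sigma=1$.

Here $B_\psi(x,y)=\sum_jx_j\ln(x_j/y_j)$. With $x^{s+1}\in X^\circ$ as in the statement, the objective in (2.3) equals $B_\psi(x,x^{s+1})-\ln Z_s$, which is minimized at $x^{s+1}$. So the iteration is MDA. Since $B_\psi(x^*,x^1)=\psi(x^*)+\ln n\le\ln n$, Theorem 3.2 applies with $\Gamma=\ln n$. □

## 5. Concluding remarks

The estimate (3.5) comes from summing the strong convexity inequality along the iterates and on to the minimizer. Two further features of the argument may be useful.

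- The chain does not use the optimality of $x^*$ or the origin of the vectors $g_s$. For arbitrary $g_s$ in place of $t_sf'(x^s)$ in (2.3), and any $u\in X$, it gives the familiar regret bound
$$\sum_{s=1}^k\langle g_s,x^s-u\rangle\le B_\psi(u,x^1)+\frac1{2\sigma}\sum_{s=1}^k\|g_s\|_*^2 .$$
- The chain controls the sum $\sum_s t_s(f(x^s)-f^*)$. By convexity, (3.5) therefore also bounds the error at the weighted average $\sum_st_sx^s/\sum_st_s$.
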